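# DECAF: A Sharp Threshold for Decision-Dependent Carbon-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In carbon-aware federated learning, each selection of data centers changes the model, and with it the coreset utility of every later selection. The CAFE framework of Bian, Wang, Ren and Xu competes with an offline schedule evaluated along the full-participation trajectory. Its guarantee loses an additive heterogeneity term to this feedback. We determine when that term can be replaced by a multiple of the benchmark's own coreset loss.

We study smooth, strongly convex losses with condition number $\kappa$. A policy knows a bound on the benchmark's loss, probes exact gradients at its current model only, and takes one step per slot along a convex combination of the selected gradients. Let $\theta$ bound the ratio between the emissions of two data centers in a slot. If $\kappa<3+2\sqrt2$, a deterministic polynomial-time policy loses factors in loss and carbon that depend only on $\kappa$. If $\kappa\ge3+2\sqrt2$, then $\Theta(\theta)$ times the carbon budget is necessary and sufficient for any fixed loss factor above 1. The lower bound uses high-dimensional instances and holds for randomized policies, even when carbon intensities are constant and known.

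## 1 Introduction

Training a model across geographically distributed data centers makes it possible to favor regions with clean electricity. Regions also hold different data, so this preference affects what the model learns. CAFE [1] balances the two concerns. In each slot it selects a subset of the $N$ data centers whose gradients represent the rest, subject to a long-term carbon budget.

The utility of a subset depends on the current model, which depends on earlier selections. The benchmark OPT of [1] is therefore evaluated on a virtual model trained by all data centers. With an exact per-slot solver, Theorem 2 of [1] guarantees average utility at least $\mathrm{OPT}-4N\delta$, less terms that vanish as a control parameter grows. Here $\delta$ bounds the gradient divergence. The utilities of all nonempty subsets lie in an interval of length $2N\delta$, so an informative guarantee needs a smaller feedback term. Two difficulties stand in the way.

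**Errors Feed Back:** An imperfect coreset moves the model away from the virtual one. Gradients that agree at the virtual model then separate, and the next coreset is worse.

**Good Representatives Can Be Hidden:** A clean data center may represent the others perfectly at the virtual model while looking like many useless ones at the real model.

We locate the point at which these difficulties become insurmountable. In the model of Section 3, with $\kappa^\star=3+2\sqrt2$, we prove the following.

1. For $\kappa\ge\kappa^\star$, staying within a fixed factor of the benchmark's loss requires $\Omega(\theta)$ times the budget. For $\kappa>\kappa^\star$, no policy whose overshoot is independent of $\theta$ can guarantee a utility gap below $N\delta/5$. A fully informed schedule attains loss factor $\kappa$ with no overshoot.

2. For $\kappa<\kappa^\star$, a policy that we call DECAF (DEcision-dependent Carbon-Aware Federated learning) attains constant loss and carbon factors. Its loss factor can be brought arbitrarily close to a value within $\sqrt2$ of the best possible under an overshoot independent of $\theta$.

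3. For every $\kappa$, a variant attains loss factor $1+O(\varepsilon)$ with $O(\kappa^2\theta/\varepsilon^3)$ times the budget. The linear dependence on $\theta$ is therefore tight.

## 2 Related Works

The closest work is CAFE [1], whose utility and benchmark we adopt. Later work on carbon-aware scheduling studies the bias caused by excluding high-emission clients and mitigates it through fair allocation [2]. We know of no earlier lower bound or multiplicative loss guarantee for the benchmark of [1].

Facility-location gradient coresets come from CRAIG [3] and were applied to client selection in [4]. GRAD-MATCH [5] optimizes the weights to match the full gradient. These analyses bound the optimization error in terms of the approximation error at the algorithm's own iterates, or uniformly over models. Accumulated gradient discrepancy also drives the bounds of [6]. We assume a good coreset only along a trajectory that the policy does not observe. MeritFed [7] chooses convex weights by evaluating the target loss at candidate models, which is more information than CAFE's probe supplies.

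For online allocation with exogenous objectives, guarantees logarithmic in the price range or the horizon are known [8, 9]. Our lower bound has a different cause, since its prices never change. Stability thresholds for another kind of decision dependence appear in performative prediction [10].

Our algorithm combines approximate facility location [11], greedy augmentation [12], Gilbert's minimum-norm iteration [13], cost-benefit greedy selection [14] and Maurey's sampling argument [15]. The number $3+2\sqrt2$ is classical: it is the condition number at which a positive definite operator can first turn a vector by $45^\circ$ (see [16]). Hiding a direction from a local oracle is a standard method for lower bounds [17].

## 3 System Model

Data center $i\in[N]$ has loss $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_i f_i$. Norms are Euclidean. Each slot $t=0,\dots,T-1$ has three steps.

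1. **Probing:** The server observes $g_i=\nabla f_i(w^t)$ and the current emission $c_i^t$ of every data center.
2. **Selection:** It chooses a nonempty set $S^t$ and a probability vector $p^t$ supported on $S^t$.
3. **Training:** The model becomes $w^{t+1}=w^t-\eta\sum_i p_i^tg_i$.

An *online policy* may use all past observations, randomness and unlimited computation.

**Remark:** As in the analysis of [1], probes are exact and only the selected data centers train. We allow arbitrary convex weights, which include plain averaging. We take one training step per slot, although Theorem 1 also covers several steps and idle slots.

### 3.1 Carbon Footprint

Selecting $S$ emits $c^t(S)=\sum_{i\in S}c_i^t$. We assume $c_i^t>0$ and $c_i^t\le\theta c_j^t$ for all $i,j,t$. Emissions may vary arbitrarily over time, and the total budget is $H$. We omit static emissions. They do not depend on the policy and would add at most $H$ to our upper bounds.

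### 3.2 Learning Performance

The *coreset loss* of $S$ at model $w$ is
$$\ell(S;w)=\frac1N\sum_{j}\min_{i\in S}\|\nabla f_j(w)-\nabla f_i(w)\|.$$
The utility of [1] is $b-N\ell(S;w)$ for a constant $b$. A policy's average loss is $\bar\ell=\frac1T\sum_t\ell(S^t;w^t)$. The *gradient divergence* is $\sup_{i,w}\|\nabla f_i(w)-\nabla f(w)\|$.

### 3.3 Offline Benchmark

The virtual model follows $x^0=w^0$ and $x^{t+1}=x^t-\eta\nabla f(x^t)$. The benchmark loss is
$$\ell^*=\min\Big\{\frac1T\sum_t\ell(O^t;x^t)\;:\;O^t\neq\emptyset,\ \sum_tc^t(O^t)\le H\Big\}.$$
We assume that this problem is feasible. In the notation of [1], $\mathrm{OPT}=b-N\ell^*$.

### 3.4 Problem Formulation

**Definition 1.** A policy is given the problem parameters and a number $\Lambda>0$ with $\ell^*\le\Lambda$. It is *$(A,B)$-competitive* if, on every instance,
$$\mathbb E\,\bar\ell\le A\Lambda\qquad\text{and}\qquad \mathbb E\sum_tc^t(S^t)\le BH.$$
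The factors $A$ and $B$ may not depend on $N,d,T,H$ or $\Lambda$.

When $\Lambda=\ell^*$, the expected utility is at least $\mathrm{OPT}-(A-1)(b-\mathrm{OPT})$, with no term in $\delta$. A constant overshoot is also the relevant scale in [1]. Its utility bound has a term of order $T/V$, where $V$ is its control parameter, and its violation bound is of order $\sqrt{V/T}$ per slot.

## 4 Online Data Center Selection

### 4.1 Methodology

DECAF fixes an accuracy $\varepsilon\in(0,1/2]$ and a carbon price $\lambda=\varepsilon\Lambda T/H$. In each slot it computes a base set, then repairs the aggregate gradient by adding data centers and adjusting weights. It is deterministic and uses $\mathrm{poly}(N,d,\kappa,1/\varepsilon)$ real operations per slot.

We drop $t$ and $w^t$ from the notation. The *error* of weights $p$ is $u=\sum_ip_ig_i-\frac1N\sum_jg_j$. For an assignment $\sigma:[N]\to[N]$, put
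$$u(\sigma)=\frac1N\sum_j(g_{\sigma(j)}-g_j),\qquad \ell(\sigma)=\frac1N\sum_j\|g_{\sigma(j)}-g_j\|.$$
Then $u(\sigma)$ is the error of the *cluster-size weights* $p_i=|\sigma^{-1}(i)|/N$, and $\|u(\sigma)\|\le\ell(\sigma)$.

### 4.2 Per-Slot Problem

Minimizing $\ell(S)+\lambda c(S)$ is a metric uncapacitated facility location problem, which has a deterministic polynomial-time 3-approximation [11]. Compute such a solution, then add single data centers while this lowers the objective. Call the result $S_0$, its nearest-center assignment $\sigma_0$, and its loss $\ell_0$. For every nonempty $O$,
$$\ell_0\le\ell(O)+\lambda c(O),\qquad \lambda c(S_0)\le3\big(\ell(O)+\lambda c(O)\big).\tag{1}$$
The first inequality holds because $\ell_0-\ell(O)\le\sum_{i\in O}\big(\ell_0-\ell(S_0\cup\{i\})\big)\le\lambda c(O)$.

**Directional Repair:** Start with $S=S_0$ and the cluster-size weights of $\sigma_0$. While the current error satisfies $\|u\|>\varepsilon\ell_0$, do the following.

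1. Set $\nu=u/\|u\|$ and define
$$F(S')=\frac1N\sum_j\min_{i\in S_0\cup S'}\big(\langle\nu,g_i-g_j\rangle+\varepsilon\|g_i-g_j\|\big).$$
2. Build $S'$ from the empty set, using only candidates with $\lambda c_i\le\ell_0$. Repeatedly add the unused candidate that decreases $F$ most per unit emission. Stop when $\lambda c(S')\ge\ell_0\ln(1/\varepsilon)$ or no candidate remains.
3. If $F(S')>(1-\varepsilon)\|u\|$, terminate without adding $S'$.
4. Otherwise add $S'$ to $S$, and let $\sigma'$ attain the minima in $F(S')$. Mix the current weights with the cluster-size weights of $\sigma'$ so as to minimize the norm of the error.

**Lemma 1.** *Let $Q=\lceil2\varepsilon^{-2}\ln(1/\varepsilon)\rceil(1+\ln(1/\varepsilon))$. Directional repair returns $S\supseteq S_0$ with $\lambda c(S)\le\lambda c(S_0)+Q\ell_0$. For every set $O$ and every $\sigma:[N]\to O$, its error satisfies*
$$\|u-\tfrac12u(\sigma)\|\le\tfrac12\|u(\sigma)\|+\lambda c(O)+3\varepsilon\ell_0+2\varepsilon\ell(\sigma).$$

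Thus $u$ lies near the ball with diameter $[0,u(\sigma)]$ for all inexpensive assignments at once. This includes the benchmark's assignment, which the policy does not know.

**Sampling Repair:** This alternative adds a few members of each cluster of $\sigma_0$, regardless of their emissions.

**Lemma 2.** *For every integer $s\ge1$, one can find in deterministic $\mathrm{poly}(N,d,s)$ time a set $S\supseteq S_0$ and weights on it with $c(S)\le(1+s\theta)c(S_0)$ and $\|u\|\le\ell_0\sqrt{8/s}$.*

*Proof.* Both lemmas are proved in Appendix A.

### 4.3 Performance Analysis

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, and $0<\eta\le1/L$.

This assumption is in force throughout. Write
$$\kappa=\frac L\mu,\qquad m=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad \alpha=\frac{\kappa-1}{2\sqrt\kappa}.$$
Then $r/m=\alpha/\sqrt{1+\alpha^2}$, and $\alpha<1$ exactly when $\kappa<\kappa^\star$.

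**Proposition 1.** *A schedule that knows the whole instance can achieve $\bar\ell\le\kappa\ell^*$ while emitting at most $H$.*

*Proof.* See Appendix B.

**Theorem 1.** *Let $\kappa>1$, let $\beta\in(0,1]$ satisfy $\beta<\alpha$, and let $0<\varepsilon<1/4$. There are integers $N$ and $K$, depending only on $\kappa,\eta L,\beta,\varepsilon$, with the following property. For every $\delta>0$, every $\theta\ge1$ and every multiple $T$ of $K$, there is a distribution over instances such that:*

*(i) Every instance has dimension $O(NT)$, gradient divergence at most $\delta$, budget $H=T$, and the same constant emissions $c_i\in\{1,\theta\}$.*

*(ii) Every instance has $\ell^*\le\Lambda:=(1-\beta+2\varepsilon)\,\delta/6$.*

*(iii) Every online policy with expected emission at most $(\varepsilon/K)\theta H$ has*
$$\mathbb E\,\bar\ell\ge(1-4\varepsilon)\sqrt{1+\beta^2}\;\delta/6.$$

*The result also holds with $M$ training steps per slot, with $N$ and $K$ then depending on $M$, and with idle slots charged as in [1].*

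*Proof.* See Appendix C.

**Remark:** For $\kappa>\kappa^\star$, take $\beta=1$ and $\varepsilon\le1/50$. The expected utility gap $N\,\mathbb E(\bar\ell-\ell^*)$ then exceeds $N\delta/5$. On the same instances, the schedule of Proposition 1 has gap at most $\kappa\varepsilon N\delta/3$. The obstruction is therefore a lack of information about the virtual model.

**Theorem 2.** *Let $\kappa<\kappa^\star$ and $0<\varepsilon<(1-\alpha)/10$. DECAF with directional repair is $(A,B)$-competitive for every $\theta$, with*
$$A=\frac{(1+\varepsilon)(1+\alpha)}{1-\alpha-10\varepsilon},\qquad B=\frac{(3+Q)A}{\varepsilon}.$$

**Theorem 3.** *For every $\kappa$ and $\varepsilon\in(0,1/2]$, DECAF with sampling repair and $s=\lceil8\kappa^2/\varepsilon^2\rceil$ is $(A,B)$-competitive, with*
$$A=\frac{1+\varepsilon}{1-\varepsilon},\qquad B=\frac{3(1+s\theta)A}{\varepsilon}.$$

*Proof.* Both theorems are proved in Appendix D.

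To combine these results, define for $\kappa<\kappa^\star$
$$A^-=\frac{\sqrt{1+\alpha^2}}{1-\alpha},\qquad A^+=\frac{1+\alpha}{1-\alpha}\le\sqrt2\,A^-.$$

**Corollary 1.** *Fix $\mu,L,\eta$ and $A>1$. Let $B^*(\theta)$ be the infimum of the $B$ for which an $(A,B)$-competitive online policy exists. As $\theta\to\infty$,*
$$B^*(\theta)=\begin{cases}\Theta(\theta)&\text{if }\kappa\ge\kappa^\star,\\ \Theta(\theta)&\text{if }\kappa<\kappa^\star\text{ and }A<A^-,\\ O(1)&\text{if }\kappa<\kappa^\star\text{ and }A>A^+.\end{cases}$$

*Proof.* Theorems 2 and 3 with small $\varepsilon$ give the upper bounds. In the first two cases, choose $\beta$ just below $\min\{\alpha,1\}$ and then $\varepsilon$ small, so that
$$A(1-\beta+2\varepsilon)<(1-4\varepsilon)\sqrt{1+\beta^2}.$$
Theorem 1 then rules out every $B\le\varepsilon\theta/K$. ∎

## 5 Illustrative Examples

### 5.1 Geometry of the Threshold

The following picture motivates Theorem 1. The real model is at the origin. Most data centers have high emissions and pull the model along a basis vector $e_0$. Clean data center $i$ pulls it along $e_i$. For one hidden index $k$, the high-emission data centers and clean data center $k$ share the minimizer $e_0+e_k$.

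Selecting $k$ would lead to a model at which $k$ represents almost everyone. At the origin, however, all clean data centers look alike. The picture requires two pulls that each make an angle of $45^\circ$ with the direction to the minimizer. The largest possible such angle has cosine $2\sqrt\kappa/(\kappa+1)$, and it reaches $45^\circ$ at $\kappa^\star$.

### 5.2 Comparison with Cluster-Size Weights

Cluster-size weights, as used in [3], can fail as soon as $\kappa>2$. In dimension one, give $N-2$ high-emission data centers the loss $\mu w^2/2$. Give two clean data centers the losses $Lw^2/2$ and $\mu(w-1)^2/2$, and select both in every slot. Start at
$$w^0=\frac{(N-1)\mu}{(N-1)\mu+L}.$$
For large $N$ we have $(L-\mu)w^0>\mu$, so every high-emission data center is assigned to the second clean one. The weighted gradient is then zero, and the loss stays at $\mu(N-2)/N$ forever. The virtual model converges to $\mu/((N-1)\mu+L)$, where the same pair has loss at most $L/N$.

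At $\kappa=4$, for example, this rule has an unbounded loss factor. By Corollary 1, the infimum of the loss factors attainable with bounded overshoot lies between 5 and 7.

## 6 Conclusion

In the smooth, strongly convex model studied here, the full-participation benchmark can be matched within constant factors in loss and carbon exactly when $\kappa<3+2\sqrt2$. From that value on, the carbon required is linear in the emission ratio $\theta$.

The lower bound is asymptotic. Its constant $\varepsilon/K$ is small, its dimension grows linearly with $T$, and its initial distance from the optimum grows exponentially with $T$. The upper bounds use exact probes and one step per slot. Noisy probes, fixed dimension and the exact loss factor between $A^-$ and $A^+$ remain open.

## A Proofs of Lemmas 1 and 2

### A.1 Lemma 1

**Emission.** Suppose step 4 is reached, and put $u'=u(\sigma')$. Since $\langle\nu,u'\rangle+\varepsilon\|u'\|\le F(S')\le(1-\varepsilon)\|u\|$, we have
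$$\langle\nu,u-u'\rangle\ge\varepsilon(\|u\|+\|u'\|)\ge\varepsilon\|u-u'\|.$$
The first inequality shows that $h=\varepsilon\|u\|/\|u-u'\|$ lies in $(0,1]$. Expanding the square gives
$$\|u-h(u-u')\|^2\le(1-\varepsilon^2)\|u\|^2.$$
Initially $\|u\|\le\ell_0$. This bound therefore persists, and step 4 runs at most $\lceil2\varepsilon^{-2}\ln(1/\varepsilon)\rceil$ times. Each run adds a set with $\lambda c(S')\le(1+\ln(1/\varepsilon))\ell_0$, which proves the emission bound.

**Error.** If the final error has $\|u\|\le\varepsilon\ell_0$, the claim follows from the triangle inequality. The same is true if $\lambda c(O)>\ell_0$, because then $\|u\|<\lambda c(O)$. We may thus assume that the procedure ended in step 3 and that $\lambda c(O)\le\ell_0$.

Every member of $O$ is then a candidate. At each stage of step 2,
$$\sum_{i\in O}\big(F(S')-F(S'\cup\{i\})\big)\ge F(S')-F(O).$$
Adding the greedy choice $i$ therefore multiplies $(F(S')-F(O))_+$ by at most $1-\lambda c_i/\ell_0\le e^{-\lambda c_i/\ell_0}$. If the candidates run out, then $F(S')\le F(O)\le F(\emptyset)$. Under either stopping rule,
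$$F(S')\le\varepsilon F(\emptyset)+(1-\varepsilon)F(O).$$
Now $F(\emptyset)\le2\ell_0$ and $F(O)\le\langle\nu,u(\sigma)\rangle+\varepsilon\ell(\sigma)$. Using $(1-\varepsilon)\|u\|<F(S')$, $\|u\|\le\ell_0$ and $\|u(\sigma)\|\le\ell(\sigma)$, we obtain
$$\|u\|\le\langle\nu,u(\sigma)\rangle+\xi,\qquad \xi=3\varepsilon\ell_0+2\varepsilon\ell(\sigma).$$
The vector $v=(\|u\|-\xi)_+\,\nu$ satisfies $\|v\|^2\le\langle v,u(\sigma)\rangle$. Equivalently, $\|v-\frac12u(\sigma)\|\le\frac12\|u(\sigma)\|$. Since $\|u-v\|\le\xi$, the claim follows. ∎

### A.2 Lemma 2

Consider a nonempty cluster $C=\sigma_0^{-1}(i)$. Put $v_j=g_j-g_i$, and let $\bar v$ and $D$ be the averages of $v_j$ and $\|v_j\|$ over $C$. If $D=0$, the center represents $C$ exactly.

Otherwise set $\omega_j=2D/(D+\|v_j\|)$ and draw $j\in C$ with probability $1/(|C|\omega_j)$. These probabilities sum to 1. The random vector $\omega_j(v_j,D)$ has mean $(\bar v,D)$ and norm at most $2D$. The average $(Y,WD)$ of $s$ independent draws thus satisfies, in expectation,
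$$\|Y-\bar v\|^2+D^2(W-1)^2\le4D^2/s.$$
We attain this bound deterministically by choosing each draw to minimize the norm of the centered partial sum.

The point $Y/\max\{1,W\}$ is a convex combination of $0$ and the chosen $v_j$. Since $\|\bar v\|\le D$, its distance from $\bar v$ is at most
$$\|Y-\bar v\|+D|W-1|\le D\sqrt{8/s}.$$
Weighting each cluster by $|C|/N$ gives $\|u\|\le\ell_0\sqrt{8/s}$. The data centers added to the cluster of $i$ emit at most $s\theta c_i$. ∎

## B Proof of Proposition 1

We first derive two estimates that are also used in Appendix D. A bar denotes an average over $t=0,\dots,T-1$.

For a $\mu$-strongly convex, $L$-smooth function, the gradient difference $G$ over a displacement $v$ satisfies $(L+\mu)\langle G,v\rangle\ge\mu L\|v\|^2+\|G\|^2$ [18, Theorem 2.1.12]. Completing the square gives $\|G-mv\|\le r\|v\|$. With $\Delta_t=\|w^t-x^t\|$, we can therefore write
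$$\nabla f_i(w^t)=\nabla f_i(x^t)+m(w^t-x^t)+a_i^t,\qquad\|a_i^t\|\le r\Delta_t.$$
Let $a^t=\frac1N\sum_ja_j^t$, and let $u^t$ be the error of the weights used in slot $t$. Then
$$w^{t+1}-x^{t+1}=(1-\eta m)(w^t-x^t)-\eta(a^t+u^t).$$
Take norms and sum over $t$. Since $\Delta_0=0$ and $\eta m\le1$,
$$m\bar\Delta\le\frac1T\sum_t\|a^t+u^t\|.\tag{2}$$

Fix an optimal benchmark schedule $(O^t)$ and put $\ell_t^*=\ell(O^t;x^t)$. Let $\sigma_t$ be its nearest-center assignment at $x^t$, and define
$$\tilde a^t=\frac1N\sum_ja^t_{\sigma_t(j)},\qquad D_t^\pm=\frac1N\sum_j\|a^t_{\sigma_t(j)}\pm a^t_j\|.$$
Evaluating this assignment at the real model $w^t$ gives
$$\|u(\sigma_t)-(\tilde a^t-a^t)\|\le\ell_t^*,\qquad \ell(\sigma_t)\le\ell_t^*+D_t^-,\qquad D_t^-\le2r\Delta_t.\tag{3}$$

The informed schedule selects $O^t$ with the cluster-size weights of $\sigma_t$. By (3), $\|a^t+u^t\|\le r\Delta_t+\ell_t^*$. Hence (2) gives $\mu\bar\Delta\le\ell^*$, and $\bar\ell\le\ell^*+2r\bar\Delta\le\kappa\ell^*$. ∎

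## C Proof of Theorem 1

Dividing the losses by $m$ and multiplying $\eta$ by $m$, we may assume $m=1$. Then $\eta<1$. The rescaling $f_i\mapsto a^2f_i(\cdot/a)$ preserves curvature and multiplies the divergence and all coreset losses by $a$, so we may also assume $\delta=6$.

We first construct time-varying losses on a block of $K$ slots. We then realize them as fixed functions.

### C.1 A Hidden Perturbation

**Lemma 3.** *Let $P,v\in\mathbb R^2$ be nonzero vectors at an angle $\phi\in(0,\pi/2]$, and let $0<\tau<1$. There is a differentiable $\psi:\mathbb R^2\to\mathbb R$ such that:*

- *$\nabla\psi(P)=v$, and $\|\nabla\psi\|\le\|v\|$ everywhere;*
- *$\nabla\psi$ is $\frac{\|v\|}{(1-\tau)\|P\|}$-Lipschitz;*
- *$\psi$ vanishes on the disc about $0$ of radius $\frac\tau2\operatorname{dist}(P,\mathbb Rv)$.*

*Proof.* Put $C=\cos(\phi/2)$ and $S=\sin(\phi/2)\le C$. Choose orthonormal coordinates in which $P=\|P\|(C,S)$ and $v=\|v\|(C,-S)$. Define $h$ by $h(0)=0$ and $h'(q)=\min\{1,(q-\tau)_+/(1-\tau)\}$, and set
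$$\psi(q_1,q_2)=\|v\|\|P\|\Big[C^2h\Big(\frac{q_1}{\|P\|C}\Big)-S^2h\Big(\frac{q_2}{\|P\|S}\Big)\Big].$$
Differentiation gives the first two properties. The function vanishes on the disc of radius $\tau\|P\|S\ge\frac\tau2\|P\|\sin\phi$. ∎

### C.2 One Block

Since $\beta<\alpha$, we have $\beta/\sqrt{1+\beta^2}<r$. Choose $\tau\in(0,1/2]$ so that
$$r':=\frac{(1+\tau)\beta}{(1-\tau)^2\sqrt{1+\beta^2}}<r.$$
Define amplitudes for $t\ge2$ by
$$\zeta_2=\eta^2r'\varepsilon/8,\qquad\rho_t=\min\{1,(1+\tau)\zeta_t\},\qquad\zeta_{t+1}=(1-\eta)\zeta_t+\eta\rho_t.$$
The sequence $\zeta_t$ is nondecreasing and at most 1. It grows by the factor $1+\eta\tau$ while $\rho_t<1$. Hence $\rho_t=1$ for all
$$t\ge K_0:=2+\lceil\ln(1/\zeta_2)/\ln(1+\eta\tau)\rceil.$$
Set
$$K=\lceil K_0/\varepsilon\rceil,\qquad n=\lceil4K/(\tau\varepsilon)\rceil,\qquad N=\lceil n/\min\{\varepsilon,\tau\}\rceil.$$
Data centers $1,\dots,n$ are *clean* and emit 1. The others are *dirty* and emit $\theta$.

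The block has coordinates $z=(z_{-1},z_0,\dots,z_n)$, with basis vectors $e_{-1},\dots,e_n$. It has a hidden index $k$, uniform in $[n]$. Put
$$P=(P_0,P_1)=\Big(\frac{N-n+\beta}{N},\ \frac{\beta(N-n+1)}N\Big).$$
Then $(1-\tau)\sqrt{1+\beta^2}\le\|P\|\le\sqrt2$ and $P_0,P_1\ge\beta/2$. Apply Lemma 3 three times:

| Function | Point | Prescribed gradient |
|---|---|---|
| $\psi_{\rm d}$ | $P$ | $(0,\beta)$ |
| $\psi_{\rm c}$ | $P$ | $(\beta,0)$ |
| $\psi_{\rm s}$ | $(\eta\varepsilon(1-n/N),\,0)$ | $(0,\ \zeta_2\lVert P\rVert/\eta)$ |

Both $\psi_{\rm d}$ and $\psi_{\rm c}$ vanish on the disc of radius $\tau\beta/4$, and $\psi_{\rm s}$ vanishes near $0$.

In slot $t$ of the block, data center $i$ has loss $\frac12\|z\|^2-\varphi_{i,t}(z)$, where $\varphi_{i,t}$ is defined as follows.

- In slot 0, $\varphi_{i,0}=\varepsilon z_{-1}$ for dirty $i$, and $\varphi_{i,0}=0$ for clean $i$.
- In slot 1, $\varphi_{i,1}=\psi_{\rm s}\big(z_{-1},(P_0z_0+P_1z_k)/\|P\|\big)$ for all $i$.
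- In slots $2\le t<K$,
$$\varphi_{i,t}(z)=\rho_t\cdot\begin{cases}z_0+\zeta_t\psi_{\rm d}\big((z_0,z_k)/\zeta_t\big)&i\text{ dirty},\\ \beta z_k+\zeta_t\psi_{\rm c}\big((z_0,z_k)/\zeta_t\big)&i=k,\\ \beta z_i&i\text{ clean},\ i\ne k.\end{cases}$$

Each $\varphi_{i,t}$ vanishes at $0$ and has gradient norm at most 2. Its gradient is also $r'$-Lipschitz. For $t\ge2$ this follows from $\rho_t/\zeta_t\le1+\tau$. For $t=1$ the Lipschitz constant is at most $4\sqrt2\,\zeta_2/(\eta^2\varepsilon)<r'$.

Both models start at $z=0$, and a training step is
$$z\leftarrow(1-\eta)z+\eta\sum_ip_i\nabla\varphi_{i,t}(z).\tag{4}$$

**The benchmark.** After slot 0, the virtual model is $\eta\varepsilon(1-n/N)e_{-1}$. After slot 1, it has $(z_0,z_k)=\zeta_2P$. Suppose that it has $(z_0,z_k)=\zeta_tP$ in slot $t\ge2$. The gradients $\nabla\varphi_{i,t}$ in the three cases above are then
$$\rho_t(e_0+\beta e_k),\qquad\rho_t\beta(e_0+e_k),\qquad\rho_t\beta e_i.$$
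Their average over all data centers has $(z_0,z_k)$-component $\rho_tP$. By induction, $(z_0,z_k)=\zeta_tP$ throughout the block.

The set $\{k\}$ therefore has loss at most $1-\beta+\sqrt3\,n/N$ in each slot $t\ge2$. Its loss is at most $\varepsilon$ in slot 0 and is zero in slot 1. So in every slot it emits 1 and has loss at most
$$1-\beta+2\varepsilon.\tag{5}$$

**The policy.** Fix the policy's random bits and its history before the block. Define a *reference run* by deleting every $\psi$ term from the losses. This run does not depend on $k$. Follow it until it first selects a dirty data center, or until the block ends.

At every probe in this period with $t\le2$, the reference model is $0$. At every later probe in the period, (4) gives
$$z_{-1}=z_0=0,\qquad z_1,\dots,z_n\ge0,\qquad\sum_{i=1}^nz_i\le\beta\zeta_t.$$
Call an index $i\in[n]$ *exposed* if $z_i\ge\tau\beta\zeta_t/4$ at one of these later probes. Each probe exposes at most $4/\tau$ indices. Hence $k$ is exposed with probability at most $4K/(\tau n)\le\varepsilon$.

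If $k$ is not exposed, every $\psi$ term vanishes near the point at which it is probed. By induction, the real run then equals the reference run, up to and including the first dirty selection. If there is no such selection, each dirty gradient is at distance $\rho_t\sqrt{1+\beta^2}$ from every selected gradient in slot $t\ge2$. The loss is then at least $(1-\varepsilon)\sqrt{1+\beta^2}$ in each slot $t\ge K_0$.

Let $q$ be the probability that the real run selects a dirty data center in the block. Since $K_0\le\varepsilon K$, the expected average loss in the block is at least
$$(1-\varepsilon-q)(1-\varepsilon)^2\sqrt{1+\beta^2}.\tag{6}$$

### C.3 Fixed Losses over the Whole Horizon

Concatenate $T/K$ blocks, each with fresh coordinates and an independent hidden index. Let $z$ now collect the coordinates of all blocks, and let $\varphi_{i,t}$ be the perturbation in global slot $t$.

Add a coordinate $y$ to serve as a clock, and set $y_t=(1-\eta)^ty_0$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$, vanishes on $[9,\infty)$, and satisfies $|a\chi'(a)|\le1/2$. Such a function exists because $\ln9>2$. For $w=(y,z)$, define
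$$f_i(w)=\frac12\|w\|^2-\sum_{t=0}^{T-1}\chi\Big(\frac{\|w-(y_t,0)\|}{R}\Big)\varphi_{i,t}(z).$$
Given $R>2$, take $y_0$ large enough that the closed balls of radius $9R$ about the points $(y_t,0)$ are disjoint.

Since $|\varphi_{i,t}(z)|\le2\|w-(y_t,0)\|$, each summand has gradient norm at most 3. The gradient divergence is thus at most 6.

The cutoff has first and second derivatives of size $O(1/R)$ and $O(1/R^2)$, and $|\varphi_{i,t}|\le18R$ on its support. By the product rule, the sum has Hessian norm at most $r'+O(1/R)$ almost everywhere. For large $R$ its gradient is therefore $r$-Lipschitz. Each $f_i$ is then $(1-r)$-strongly convex and $(1+r)$-smooth, as required.

Start at $w^0=(y_0,0)$. By induction, both models satisfy $y=y_t$ and $\|z\|\le2$ in slot $t$. Indeed, near such a point the $t$-th cutoff equals 1 and the others vanish, so $y$ is multiplied by $1-\eta$ and $z$ follows (4).

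The coordinates of a block remain zero until that block begins, and earlier observations do not depend on its hidden index. Coordinates outside the current block contribute equally to all gradients. Hence (5) and (6) apply to every block. This proves (i) and (ii).

If the expected emission is at most $\varepsilon\theta T/K$, the expected number of blocks with a dirty selection is at most $\varepsilon T/K$. The average of $q$ over the blocks is then at most $\varepsilon$. Averaging (6) gives
$$\mathbb E\,\bar\ell\ge(1-2\varepsilon)(1-\varepsilon)^2\sqrt{1+\beta^2}\ge(1-4\varepsilon)\sqrt{1+\beta^2},$$
which is (iii).

### C.4 Several Steps and Idle Slots

With $M$ steps per slot, let $t$ count steps, and round $K_0$ and then $K$ up to multiples of $M$. The estimates above hold at each step, even if the policy probes and reweights at each step. At most an $\varepsilon$ fraction of a block's slots begin before step $K_0$, and there are at least $T/K$ blocks. The same conclusions follow.

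In [1], an idle slot has loss $2\max_i\|\nabla f_i(w)\|$. At the first idle slot of a run, this is at least twice the last clock value, and so exceeds $4T$ when $y_0$ is large. Modify such a run to select one clean data center from that slot on. The modified run has total loss at most $4T$ and makes no additional dirty selections. The proof of (iii) used the emission bound only to count dirty selections. It therefore applies to the modified policy, and hence to the original one. ∎

**Remark:** The bounded-gradient assumption of [1] cannot hold on all of $\mathbb R^d$ for strongly convex losses. To meet it, replace $\frac12\|w\|^2$ by its Huber continuation outside a ball containing all the cutoffs. This changes no trajectory, coreset loss or divergence, and the losses remain strongly convex on that ball. The lower bound thus also holds under Assumptions 1–3 of [1], with a gradient bound that depends on $T$.
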